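\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\begin{frontmatter}
\title{Order-optimal exponential convergence of distributed optimization\\
for non-minimum-phase linear multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal output consensus of heterogeneous linear agents that measure only their own outputs, the gradients of their costs at these outputs, and the relative outputs of their neighbors. Li, Yu, Li and Xie proved exponential convergence of the outputs when $C_iB_i$ has full row rank and every cost is strongly convex. We give a locally designed linear controller under which the whole state converges exponentially. The agents need only satisfy the necessary conditions for set-point regulation, and the convex costs need quadratic growth only in their sum. When tuned, the controller attains a rate of order $1/(\tau D\sqrt\kappa)$, unless a stable zero or hidden mode is slower. Here $\tau$ is the sum of the reciprocal moduli of an agent's unstable zeros, $D$ is the diameter of the graph, and $\kappa$ is the condition number. For agents with at least two outputs whose unstable zeros are common real blocking zeros, we prove that on every connected graph no linear time-invariant local controller has a worst-case rate above $1/(\tau(D+1)(\sqrt\kappa-1))$.
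\end{abstract}
\end{frontmatter}

\section{Introduction}\label{int}
In distributed optimization, the nodes of a network minimize a sum of private costs through local interaction. When the nodes are physical systems, the decision variables are their outputs, and the dynamics restrict both the algorithms that can be run and their speed.

Two kinds of design are in use. If each agent knows its cost as a function and can send messages, an optimizer can be run on virtual variables and then tracked \citep{tang2019}. If the gradient is available only at the actual output, the dynamics lie inside the optimization loop. We study the second situation.

Building on the proportional-integral (PI) algorithm of \citet{kia2015} and on \citet{li2020}, \citet[Theorem~1]{li2021} obtained a fully distributed state feedback law with exponentially convergent outputs. They assume $\rank(C_iB_i)=q$, where $q$ is the number of outputs. Their law inverts the agent, so an unstable zero makes the state diverge. Extensions to unbalanced digraphs appear in \citet{li2022} and \citet{zhang2021}; the latter keeps the stronger rank condition of \citet{li2020} and uses network-dependent gains. \citet{tang2019b} allows higher relative degree for minimum-phase agents. Measured gradients have also been handled by small-gain arguments for nonlinear agents \citep{liu2022}, and by time-scale separation for a single plant \citep{hauswirth2019}.

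Optimal rates are understood much better when there are no agent dynamics. \citet{scaman2017} determined the complexity of message-passing algorithms. Limits on the rates of linear algorithms were derived from the gain margin theory of \citet{tannenbaum1980} by \citet{ugrinovskii2023}, \citet{zhang2024} and \citet{wu2024}; see \citet{miller2026} for a recent synthesis framework. To our knowledge, the best rate for a network of dynamic agents interacting through their outputs has not been determined. Our contributions are the following.
\begin{itemize}
\item[1)] Theorem~\ref{th1} removes the rank condition of \citet{li2021}, admits any relative degree and unstable zeros, and gives exponential convergence of all states. It uses output feedback, and no individual cost has to be strongly convex. Each agent computes its controller from its own data.
\item[2)] Theorem~\ref{th2} tunes the same controller to a rate of order $1/(\tau D\sqrt\kappa)$ for general nonquadratic costs.
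\item[3)] Theorem~\ref{th3} bounds the rate of all linear time-invariant local controllers, of any order. It shows that the dependence on $\tau$, $D$ and $\kappa$ in Theorem~\ref{th2} cannot be improved in general.
\end{itemize}

Section~\ref{pre} collects notation and standard facts. Section~\ref{pro} states the problem and constructs an inner loop for each agent. The three theorems are proved in Section~\ref{mai} and illustrated in Section~\ref{exa}. Section~\ref{res} concludes.

\section{Preliminaries}\label{pre}
\subsection{Notations}
We write $\one$ for an all-one vector, $\otimes$ for the Kronecker product and $\col$ for stacking. A variable without its agent index is the stacked vector. For $M\succeq0$, put $\|a\|_M^2=a^\top Ma$.

\subsection{Graph Theory}
The network is an undirected graph $\mathcal G$ on $N\ge2$ nodes, with neighbor sets $\mathcal N_i$ and weights $a_{ij}=a_{ji}\ge0$ supported on its edges. Distances count edges, and $D$ is the diameter. Let $d_i=\sum_ja_{ij}$, let $L$ be the Laplacian, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$, and put $\cL=L\otimes I_q$. Since $\|\xi\|_\cL^2=\sum_{i<j}a_{ij}\|\xi_i-\xi_j\|^2$, we have $L\preceq2\diag(d_i)$.

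\subsection{Convex Functions and Linear Filters}
\begin{lemma}\label{lem1}
Let $F$ be convex and differentiable with $\min F=F(0)=0$. Suppose that, for some $M\succ0$ and all $a,b$,
$F(b)\le F(a)+\nabla F(a)^\top(b-a)+\frac12\|b-a\|_M^2$. Then
\[
F(a)\le\nabla F(a)^\top a,\qquad
\|\nabla F(a)\|_{M^{-1}}^2\le\nabla F(a)^\top a,\qquad
F(b)\le2F(a)+\|b-a\|_M^2 .
\]
\end{lemma}
\begin{proof}
The first two inequalities are convexity and co-coercivity \citep[Theorem~2.1.5]{nesterov2004}. Minimizing the assumed bound over $b$ gives $\|\nabla F(a)\|^2_{M^{-1}}\le2F(a)$. The third then follows from Young's inequality.\qed
\end{proof}

The next lemma is Parseval's identity combined with causality.
\begin{lemma}\label{lem2}
Let a proper rational function be analytic and bounded by $c$ on $\re s\ge-\alpha$. Its zero-state response $b$ to an input $a$ satisfies
$\int_0^t\ee^{2\alpha t'}\|b\|^2dt'\le c^2\int_0^t\ee^{2\alpha t'}\|a\|^2dt'$ for all $t\ge0$.
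\end{lemma}

\section{Problem Formulation}\label{pro}
Agent $i$ obeys
\begin{equation}\label{sys}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad x_i\in\mathbb R^{n_i},\quad y_i\in\mathbb R^q .
\end{equation}
It measures $y_i$, $\nabla f_i(y_i)$ and $\sum_ja_{ij}(y_i-y_j)$. Controller states are not exchanged. All outputs should tend to the minimizer of $f=\sum_if_i$, and all states should converge.

\begin{assumption}\label{as1}
The edges of positive weight connect all nodes.
\end{assumption}
\begin{assumption}\label{as2}
Each $f_i:\mathbb R^q\to\mathbb R$ is convex and has a $w_i$-Lipschitz gradient, with $w_i>0$.
\end{assumption}
\begin{assumption}\label{as3}
There are $y^*$ and $\mu>0$ with $f(a)-f(y^*)\ge\frac\mu2\|a-y^*\|^2$ for all $a$. We put $\kappa=\mu^{-1}\sum_iw_i\ge1$.
\end{assumption}
\begin{assumption}\label{as4}
$(A_i,B_i)$ is stabilizable, $(C_i,A_i)$ is detectable, and $\rank\Sigma_i(0)=n_i+q$, where
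\[
\Sigma_i(s)=\begin{pmatrix}sI-A_i&-B_i\\C_i&0\end{pmatrix}.
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as4} is the classical condition for set-point regulation \citep{davison1976}. It is necessary if, for every $y^*$, output feedback is to bring $(x_i,u_i)$ to a limit independent of $x_i(0)$. Indeed, uncontrollable and unobservable modes must then decay. Hence the first block row of $\Sigma_i(0)$ has full rank, and the limits show that the range of $\Sigma_i(0)$ contains $\{0\}\times\mathbb R^q$.
\end{remark}

Let $\chi_i$ be the last invariant polynomial in the Smith form of $\Sigma_i$. Its roots, with multiplicity, are called the \emph{zeros} of agent $i$. None of them is $0$. Define
\[
\tau_i=\sum_{\chi_i(z)=0,\ \re z\ge0}\frac1{|z|},\qquad \tau=\max_i\tau_i .
\]
Let $\sigma_i^*\in(0,\infty]$ be the least distance to the imaginary axis among the zeros with $\re z<0$, the uncontrollable modes and the unobservable modes of agent $i$. It is $\infty$ if there are none. Put $\sigma^*=\min_i\sigma_i^*$.

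\begin{lemma}\label{lem3}
Under Assumption~\ref{as4}, choose $T_i>0$ with $T_i\ge\tau_i$, and $0<\sigma_i<\min\{\sigma_i^*,1/(4T_i)\}$. There is a linear controller with inputs $y_i,r_i$ and output $u_i$ whose loop with \eqref{sys} has all eigenvalues in $\re s<-\sigma_i$, and whose transfer matrix from $r_i$ to $y_i$ is $\phi_i(s)I_q$, where
\begin{equation}\label{phi}
|\phi_i(s)-1|\le11\left|\frac{2T_is}{1+2T_is}\right|^2\qquad\text{for }\re s\ge-\frac1{4T_i}.
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $i$. The Smith form gives a polynomial matrix $R$ with $\Sigma R=\chi I$. Its last $q$ columns give polynomial matrices $X,U$ with $(sI-A)X=BU$ and $CX=\chi I_q$. Choose $K_c,K_o$ so that $A-BK_c$ and $A-K_oC$ have their eigenvalues in $\re s<-\sigma$. With $b=1/(4T)$ and an integer $M\ge1$, set
\[
\phi_0(s)=\Big(1+\frac{Ts}M\Big)^{-M}\prod_{\chi(z)=0,\ \re z\ge0}\frac{1-s/z}{1+s/(|z|+2b)},
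\qquad \phi=1-(1-\phi_0)^2=\phi_0(2-\phi_0).
\]
The poles of $\phi/\chi$ lie in $\re s<-\sigma$, and $(U+K_cX)\phi/\chi$ is proper for large $M$. Realize this filter minimally and use
\[
\dot{\hat x}=A\hat x+Bu+K_o(y-C\hat x),\qquad u=-K_c\hat x+(U+K_cX)\frac\phi\chi\,r .
\]
The eigenvalue claim follows from the separation principle. Since $(sI-A+BK_c)X=B(U+K_cX)$, the transfer matrix is $CX\phi/\chi=\phi I_q$.

Let $s=-b+\mathrm i\omega$. A real zero $z>0$ has $|s-z|=|s+z+2b|$. A conjugate pair has
\[
|(s-z)(s-\bar z)|\le\omega^2+|z+b|^2\le\big|s+|z|+2b\big|^2 .
\]
So the product in $\phi_0$ has modulus at most $\prod(1+2b/|z|)\le\ee^{1/2}$. Also $|1+Ts/M|^M\ge(1-1/(4M))^M\ge3/4$. By the maximum principle, $|\phi_0|\le2.2$ on $\re s\ge-b$. As $\phi_0(0)=1$, the Schwarz lemma for this half-plane gives $|1-\phi_0(s)|\le3.2\,|s/(s+2b)|$. Squaring proves \eqref{phi}.\qed
\end{proof}

\section{Main Results}\label{mai}
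\subsection{Local Design}
Fix protocol constants $\theta>0$ and $\epsilon\in(0,1]$; the choice $\theta=\epsilon=1$ is always allowed. Agent $i$ drives the inner loop of Lemma~\ref{lem3} by $r_i=v_i+p_i$, where
\begin{equation}\label{ctl}
\begin{aligned}
g_i&=\nabla f_i(y_i)+\sum_ja_{ij}(y_i-y_j)+\eta_i,&\qquad
\theta\dot\eta_i&=\frac\epsilon4\sum_ja_{ij}(y_i-y_j),\quad\eta_i(0)=0,\\
\theta\dot v_i&=p_i-\gamma_ig_i,&
\theta\dot p_i&=-\epsilon p_i-\gamma_ig_i .
\end{aligned}
\end{equation}
The first line is the PI term of \citet{kia2015}. The second is a momentum filter with a gradient correction, in the spirit of \citet{nesterov2004} and \citet{shi2022}. The gain is any number with
\begin{equation}\label{gain}
0<\gamma_i\le\frac1{36c_i^2\ell_i},\qquad \ell_i=w_i+2d_i,\qquad
c_i=\max\Big\{1,\ 88\frac{T_i}\theta+352\frac{T_i^2}{\theta^2}\Big\}.
\end{equation}
Thus agent $i$ uses only $(A_i,B_i,C_i)$, $w_i$ and $d_i$.

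The following quantities enter the rate but not the design. Let $W,\Lambda,\Gamma$ be block diagonal with blocks $w_iI_q$, $\ell_iI_q$, $\gamma_iI_q$, and let $S=\Gamma^{-1}$. Fix $\beta_i\ge0$ with $\sum_i\beta_i=1$, and write $\bar\xi=\sum_i\beta_i\xi_i$ and $\Pi\xi=\xi-\one\otimes\bar\xi$. Take $\nu,\nu'$ such that, for all $\xi$,
\begin{equation}\label{poi}
\|\Pi\xi\|_W^2\le\nu\|\xi\|_\cL^2,\qquad \|\Pi\xi\|_S^2\le\nu'\|\xi\|_\cL^2 .
\end{equation}
For instance, $\beta_i=1/N$ permits $\nu=\max_iw_i/\lambda_2$ and $\nu'=\max_i\gamma_i^{-1}/\lambda_2$. Set
\begin{equation}\label{K}
K=\max\Big\{1+\nu,\ \epsilon^2\Big(2\nu'+\frac{4(2+\nu)}\mu\sum_i\frac1{\gamma_i}\Big)\Big\}.
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as4} and \eqref{gain} hold. The closed loop has an equilibrium with $y_1=\dots=y_N=y^*$. From every initial state with $\eta(0)=0$, the distance of the whole state to this equilibrium is at most a constant times $\ee^{-\alpha t}$ times the initial distance, where
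\[
\alpha=\min\Big\{\sigma_1,\dots,\sigma_N,\ \frac{\epsilon}{216K\theta}\Big\}.
\]
\end{theorem}

\begin{proof}
Rescaling time replaces $T_i$ by $T_i/\theta$ and multiplies all rates by $\theta$, so we may take $\theta=1$. The vector field is globally Lipschitz, so solutions exist for all time.

\emph{Step 1: error coordinates.}
Take $v_i=y^*$, $p_i=0$, $\eta_i=\eta_i^*:=-\nabla f_i(y^*)$, and put each inner loop at its steady state. Since $\phi_i(0)=1$, this is an equilibrium with $y_i=y^*$. From now on $y,v,r$ denote deviations from it. Both $\eta(t)$ and $\eta^*$ sum to zero over the agents. Hence $\eta-\eta^*=\cL\xi$ for a unique $\xi$ with $\Pi\xi=\xi$. Define
\[
h(y)=\sum_i\big[f_i(y^*+y_i)-f_i(y^*)-\nabla f_i(y^*)^\top y_i\big],\qquad
F(y)=h(y)+\tfrac12\|y\|_\cL^2,
\]
and put $Q=\nabla F(y)^\top y$ and $e=y-r$. Then
\begin{equation}\label{err}
g=\nabla F(y)+\cL\xi,\quad \dot\xi=\tfrac\epsilon4\Pi y,\quad \dot v=p-\Gamma g,\quad
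\dot p=-\epsilon p-\Gamma g,\quad y=v+p+e .
\end{equation}
For all $a,b$ we have
\begin{equation}\label{breg}
\tfrac12\|b-a\|_\cL^2\le F(b)-F(a)-\nabla F(a)^\top(b-a)\le\tfrac12\|b-a\|_\Lambda^2 .
\end{equation}
Lemma~\ref{lem1} applies to $h$ with $M=W$, and to $F$ and $\frac12\|\cdot\|_\cL^2$ with $M=\Lambda$. Therefore
\begin{equation}\label{Q}
\max\big\{F(y),\ \|\nabla F(y)\|_{\Lambda^{-1}}^2,\ \|\cL y\|_{\Lambda^{-1}}^2,\
\|\nabla h(y)\|_{W^{-1}}^2+\|y\|_\cL^2\big\}\le Q .
\end{equation}
By Assumption~\ref{as3} and Lemma~\ref{lem1},
$\frac\mu2\|\bar y\|^2\le h(\one\otimes\bar y)\le2h(y)+\|\Pi y\|_W^2\le(2+\nu)Q$.
Combining this with $\|y\|_S^2\le2\|\Pi y\|_S^2+2\|\bar y\|^2\sum_i\gamma_i^{-1}$ and \eqref{K} gives
\begin{equation}\label{yS}
\epsilon^2\|y\|_S^2\le KQ .
\end{equation}

\emph{Step 2: the tracking error.}
Write $\langle a\rangle=\int_0^t\ee^{2\alpha t'}a(t')\,dt'$. The symbol $C_0$ denotes a constant, independent of $t$, times the squared initial distance; it may change from line to line. From \eqref{err}, the transfer function from $g_i$ to $r_i$ is $-\gamma_i(2s+1+\epsilon)/(s(s+\epsilon))$. Put
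\[
E_i(s)=(\phi_i(s)-1)\frac{2s+1+\epsilon}{s^2}.
\]
Up to free responses, $e_i$ has the two representations
\begin{equation}\label{two}
e_i=-\gamma_iE_i\,\frac s{s+\epsilon}\,g_i
=-\gamma_iE_i\Big[\frac s{s+\epsilon}(\nabla F(y))_i+\frac\epsilon{4(s+\epsilon)}(\cL y)_i\Big].
\end{equation}
The free responses are linear in the initial deviation. They contain no constant term, because $\phi_i-1$ and $s/(s+\epsilon)$ vanish at $0$. Their modes are $-\epsilon$ and eigenvalues of the inner loop, which all lie in $\re s<-\alpha$.

Let $\re s\ge-\alpha$. Since $\alpha\le1/(4T_i)$, we have $|1+2T_is|\ge\max\{\frac12,|2T_is|\}$, so \eqref{phi} gives $|E_i(s)|\le88T_i+352T_i^2\le c_i$. Since $\alpha\le\epsilon/2$, the two fractions in the bracket in \eqref{two} have moduli at most $1$ and $\frac12$. Lemma~\ref{lem2}, Minkowski's inequality, \eqref{gain} and \eqref{Q} now yield
\[
\langle\|e\|_\Lambda^2\rangle^{1/2}\le\tfrac16\langle\|g\|_\Gamma^2\rangle^{1/2}+C_0^{1/2},\qquad
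\langle\|e\|_S^2\rangle^{1/2}\le\tfrac16\cdot\tfrac32\langle Q\rangle^{1/2}+C_0^{1/2},
\]
from the first and second representation respectively. Thus
\begin{equation}\label{eb}
\langle\|e\|_\Lambda^2\rangle\le\tfrac1{18}\langle\|g\|_\Gamma^2\rangle+C_0,\qquad
\langle\|e\|_S^2\rangle\le\tfrac18\langle Q\rangle+C_0 .
\end{equation}

\emph{Step 3: an energy estimate.}
Let $\zeta=p+\epsilon v=(1-\epsilon)p+\epsilon(y-e)$, so that $\dot\zeta=-(1+\epsilon)\Gamma g$. Put
\[
\Phi(v)=F(v)+\xi^\top\cL v,\qquad
V_0=\Phi(v)+\tfrac14\|p\|_S^2+\tfrac14\|\zeta\|_S^2+(1+\epsilon)\|\xi\|_\cL^2 .
\]
For fixed $\xi$, the function $\Phi$ satisfies \eqref{breg} and $\nabla\Phi(y)=g$. Also $v+\dot v-y=-(e+\Gamma g)$. Use convexity, and then both sides of \eqref{breg} at $a=y$:
\[
\nabla\Phi(v)^\top\dot v\le\Phi(v+\dot v)-\Phi(v)
\le g^\top p-\|g\|_\Gamma^2+\tfrac12\|e+\Gamma g\|_\Lambda^2-\tfrac12\|v-y\|_\cL^2 .
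\]
The other contributions to $\dot V_0$ are
\begin{align*}
\dot\xi^\top\cL v&=\tfrac\epsilon4y^\top\cL v\le\big(\tfrac\epsilon4+\tfrac{\epsilon^2}{32}\big)Q+\tfrac12\|v-y\|_\cL^2,\\
\tfrac d{dt}\tfrac14\|p\|_S^2&=-\tfrac\epsilon2\|p\|_S^2-\tfrac12g^\top p,\\
\tfrac d{dt}\tfrac14\|\zeta\|_S^2&=-\tfrac{1-\epsilon^2}2g^\top p-\tfrac{\epsilon(1+\epsilon)}2\big(Q+\xi^\top\cL y-g^\top e\big),\\
\tfrac d{dt}(1+\epsilon)\|\xi\|_\cL^2&=\tfrac{\epsilon(1+\epsilon)}2\xi^\top\cL y .
\end{align*}
Adding them, we obtain
\[
\dot V_0\le-\|g\|_\Gamma^2-\tfrac\epsilon2\|p\|_S^2-\tfrac\epsilon4Q
+\tfrac12\|e+\Gamma g\|_\Lambda^2+\tfrac{\epsilon^2}2g^\top p+\tfrac{\epsilon(1+\epsilon)}2g^\top e .
\]
Since $\Lambda\preceq S/36$ and $\epsilon\le1$, the last three terms are at most
\[
\|e\|_\Lambda^2+\tfrac1{36}\|g\|_\Gamma^2,\qquad
\tfrac14\|g\|_\Gamma^2+\tfrac\epsilon4\|p\|_S^2,\qquad
\tfrac14\|g\|_\Gamma^2+\epsilon\|e\|_S^2,
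\]
respectively. Integrating and using \eqref{eb},
\begin{equation}\label{V0}
\langle\dot V_0\rangle\le-\tfrac\epsilon8\langle Q+\|p\|_S^2\rangle+C_0 .
\end{equation}

\emph{Step 4: the integral state.}
By \eqref{err},
\[
\tfrac d{dt}\,\xi^\top Sp=\tfrac\epsilon4(\Pi y)^\top Sp-\epsilon\xi^\top Sp-\xi^\top\nabla F(y)-\|\xi\|_\cL^2 .
\]
From \eqref{poi}, \eqref{K} and \eqref{Q} we have $\epsilon\|\Pi y\|_S\le\sqrt{KQ}$, $\epsilon\|\xi\|_S\le\sqrt K\|\xi\|_\cL$ and
\[
|\xi^\top\nabla F(y)|\le\|\xi\|_\cL\big(\sqrt\nu\,\|\nabla h(y)\|_{W^{-1}}+\|y\|_\cL\big)\le\|\xi\|_\cL\sqrt{KQ}.
\]
Young's inequality gives $\frac d{dt}\xi^\top Sp\le-\frac12\|\xi\|_\cL^2+\frac98K(Q+\|p\|_S^2)$. By \eqref{V0}, the function $V=V_0+\frac\epsilon{18K}\xi^\top Sp$ satisfies
\begin{equation}\label{V}
\langle\dot V\rangle\le-\tfrac\epsilon{16}\langle Q+\|p\|_S^2\rangle-\tfrac\epsilon{36K}\langle\|\xi\|_\cL^2\rangle+C_0 .
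\end{equation}

\emph{Step 5: conclusion.}
We have $|V-V_0|\le\frac1{36}(\|\xi\|_\cL^2+\|p\|_S^2)$ and $|\xi^\top\cL v|\le F(v)+\frac12\|\xi\|_\cL^2$. Lemma~\ref{lem1} and \eqref{yS} give
\[
F(v)\le2Q+\tfrac1{18}(\|p\|_S^2+\|e\|_S^2),\qquad
\|\zeta\|_S^2\le3(\|p\|_S^2+KQ+\|e\|_S^2).
\]
It follows that
\[
\tfrac15\big(\|\xi\|_\cL^2+\|p\|_S^2+\|\zeta\|_S^2\big)\le V\le5K(Q+\|p\|_S^2)+\|e\|_S^2+3\|\xi\|_\cL^2 .
\]
By \eqref{eb}, $\langle V\rangle\le6K\langle Q+\|p\|_S^2\rangle+3\langle\|\xi\|_\cL^2\rangle+C_0$. Since $2\alpha\le\epsilon/(108K)$, \eqref{V} implies
\[
\ee^{2\alpha t}V(t)=V(0)+\langle\dot V+2\alpha V\rangle\le C_0 .
\]
Hence $\eta-\eta^*$, $p$, $v$ and $r$ decay as claimed. Each inner loop is driven by $r_i$ and has its eigenvalues in $\re s<-\alpha$, so its state does too.\qed
\end{proof}

\begin{remark}
Under $\rank(C_iB_i)=q$, the state feedback of \citet{li2021} turns the output into a single integrator, which satisfies Assumption~\ref{as4}. Applying Theorem~\ref{th1} to these integrators recovers exponential output convergence for all agents of that paper, even those with a zero at the origin. Unlike their law, \eqref{gain} uses the local constant $w_i$. Remark~\ref{rem4} shows that this cannot be avoided for our class of agents.
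\end{remark}

\subsection{Accelerated Convergence}
We now let the protocol constants and the edge weights depend on global data. The weights below adapt the breadth-first tree weighting of \citet{olesker2021} for Markov chains.

\begin{theorem}\label{th2}
Let $\mathcal G$ be connected, let Assumptions~\ref{as2}--\ref{as4} hold, and put $c_*=1/1555200$. For every $\alpha\in(0,\sigma^*)$ with
\[
\alpha\,\tau D\sqrt\kappa\le c_*,
\]
the weights and parameters can be chosen so that Theorem~\ref{th1} holds with rate $\alpha$. The choice depends on the costs only through $w_1,\dots,w_N$ and $\mu$.
\end{theorem}
\begin{proof}
Fix a node $o$ and, for each $j$, a shortest path $\mathcal P_j$ from $o$ to $j$. Give each edge the weight $D\sum w_j$, the sum being over all $j$ whose path uses that edge. Assumption~\ref{as1} then holds. Choose
\[
T_i=T=\frac{c_*}{\alpha D\sqrt\kappa},\quad \sigma_i=\alpha,\quad \theta=100T,\quad
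\epsilon=\frac1{36D\sqrt\kappa},\quad \gamma_i=\frac1{36\ell_i}.
\]
These values are admissible, because $T\ge\tau$, $4T\alpha<1$ and $c_i=1$.

Take $\beta_o=1$. Let $J_j$ be the sum of $\|\xi_i-\xi_k\|^2$ over the edges $\{i,k\}$ of $\mathcal P_j$. Then $\|\xi\|_\cL^2=D\sum_jw_jJ_j$. By the Cauchy--Schwarz inequality, $\|\xi_i-\xi_o\|^2\le DJ_j$ for every node $i$ of $\mathcal P_j$. So $\nu=1$ is valid, and
\[
\sum_id_i\|\xi_i-\xi_o\|^2
=D\sum_jw_j\sum_{\{i,k\}\in\mathcal P_j}\big(\|\xi_i-\xi_o\|^2+\|\xi_k-\xi_o\|^2\big)\le2D^2\|\xi\|_\cL^2 .
\]
Similarly $\sum_id_i\le2D^2\sum_jw_j$. As $\gamma_i^{-1}=36(w_i+2d_i)$, we may take $\nu'=180D^2$, and $\sum_i\gamma_i^{-1}\le180D^2\kappa\mu$. The second entry in \eqref{K} is at most $2520\epsilon^2D^2\kappa<2$. Thus $K=2$ and $\epsilon/(216K\theta)=c_*/(TD\sqrt\kappa)=\alpha$.\qed
\end{proof}

\begin{remark}
Suppose that prescribed weights can only be scaled. Multiply them by $\overline w/\lambda_2$, where $\overline w=\max_iw_i$. With $\beta_i=1/N$ this gives $\nu=1$, $\ell_i\le3\overline w\lambda_N/\lambda_2$ and $\nu'=108\lambda_N/\lambda_2$. The same computation then proves Theorem~\ref{th2} with $D^2\kappa$ replaced by $(\lambda_N/\lambda_2)N\overline w/\mu$.
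\end{remark}

\subsection{A Limit for All Linear Controllers}
Consider controllers of any finite order of the form
\begin{equation}\label{gen}
\dot x_i^c=A_i^cx_i^c+B_i^co_i,\qquad u_i=C_i^cx_i^c+D_i^co_i,\qquad
o_i=\col\big(x_i,\nabla f_i(y_i),(y_j)_{j\in\mathcal N_i}\big).
\end{equation}
Given $0<m_i\le w_i$, let $\mathcal Q$ be the class of costs $f_i(a)=\frac12a^\top H_ia-b_i^\top a$ with $m_iI\preceq H_i\preceq w_iI$ and $b_i\in\mathbb R^q$. Here $\mu=\sum_im_i$. The matrices in \eqref{gen} may depend on the graph, on all agents and on all $m_i,w_i$, but not on the member of $\mathcal Q$.

We say that \eqref{gen} \emph{has rate $\alpha>0$ on $\mathcal Q$} if two conditions hold for every member of $\mathcal Q$: the closed-loop matrix has no eigenvalue with positive real part, and $y_i(t)-y^*=O(\ee^{-\alpha t})$ for all $i$ from the zero initial state. The controller of Theorem~\ref{th1} qualifies. Its closed-loop matrix is Hurwitz on the invariant subspace $\sum_i\eta_i=0$ and is zero on the quotient.

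Let $P_i(s)=C_i(sI-A_i)^{-1}B_i$. We call $z_1,\dots,z_k$, listed with multiplicity, \emph{common blocking zeros} if $\re z_l>0$ and every matrix $P_i(s)/\prod_l(s-z_l)$ is analytic at each $z_l$.

\begin{theorem}\label{th3}
Let $\mathcal G$ be connected, let $q\ge2$, and let the agents satisfy Assumption~\ref{as4} and have common blocking zeros $z_1,\dots,z_k$, $k\ge1$. Let $\mathcal S_1,\mathcal S_2$ be disjoint sets of agents at distance $\delta$, with
\[
\omega:=\min_{a=1,2}\sum_{i\in\mathcal S_a}(w_i-m_i)>0,\qquad \kappa_0:=1+2\omega/\mu .
\]
Suppose that either
\begin{itemize}
\item[(a)] each set consists of one agent, or
\item[(b)] all matrices in \eqref{sys} and \eqref{gen} have the form $M\otimes I_q$.
\end{itemize}
If \eqref{gen} has rate $\alpha$ on $\mathcal Q$, then
\begin{equation}\label{low}
\prod_{l=1}^k\Big|1+\frac{2\alpha}{z_l}\Big|^{\delta+1}\le\frac{\sqrt{\kappa_0}+1}{\sqrt{\kappa_0}-1},
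\qquad\text{and hence}\qquad
\alpha\le\frac1{(\delta+1)(\sqrt{\kappa_0}-1)\sum_l\re(1/z_l)} .
\end{equation}
\end{theorem}

\begin{proof}
Like the gain margin bound of \citet{tannenbaum1980}, the argument ends with the Schwarz lemma. The use of two distant groups of agents comes from \citet{scaman2017}. Put $\Omega=\{s:\re s>-\alpha\}$.

\emph{Step 1: a nonvanishing determinant.}
For admissible $H=\diag(H_i)$, let $G_H$ be the closed-loop transfer matrix from $b$ to $y$. For every constant $b$, the Laplace transform $(G_H(s)b-\one\otimes y^*)/s$ of the output error is analytic on $\Omega$. So $G_H$ is analytic on $\Omega$, and
\begin{equation}\label{dc}
G_H(0)=\one\one^\top\otimes\Big(\sum_iH_i\Big)^{-1}.
\end{equation}
If $H+\Delta$ is also admissible, replacing $b$ by $b-\Delta y$ shows that $(I+G_H\Delta)G_{H+\Delta}=G_H$. Therefore $(I+G_H\Delta)(I-G_{H+\Delta}\Delta)=I$, and
\begin{equation}\label{det}
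\det(I+G_H(s)\Delta)\ne0\qquad(s\in\Omega).
\end{equation}

\emph{Step 2: zeros accumulate along paths.}
Let $z$ be one of the $z_l$, with multiplicity $n$. It is not a pole of $P_i$. By stabilizability and detectability, it is then not an eigenvalue of $A_i$.

Consider the loop formed by agent $i$, its cost and its controller, with $b_i$ and the neighbors' outputs as external inputs. Suppose that it has an eigenvector $(x_i,x_i^c)$ for the eigenvalue $z$, with corresponding input $u_i$. Then $(zI-A_i)x_i=B_iu_i$, so $C_ix_i=P_i(z)u_i=0$. The other agents see only $y_i$. Extending the vector by zeros therefore gives an eigenvector of the network for $z$, which is excluded.

So the transfer matrices of this loop from its external inputs to $u_i$ are analytic at $z$. Multiplying them by $P_i$ gives $y=\mathcal A(s)y+\mathcal M(s)b$. Here $\mathcal M$ is block diagonal, $\mathcal A_{ij}=0$ unless $j\in\mathcal N_i$, and both matrices are $O((s-z)^n)$. Near $z$ we have $G_H=\sum_{m\ge0}\mathcal A^m\mathcal M$, whence
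\begin{equation}\label{ord}
(G_H)_{ij}(s)=O\big((s-z)^{n(\operatorname{dist}(i,j)+1)}\big).
\end{equation}

Define
\[
\mathcal B(s)=\prod_l\Big(\frac{s-z_l}{s+\bar z_l+2\alpha}\Big)^{\delta+1},\qquad
\lambda=\frac\omega{\mu+\omega}=\frac{\kappa_0-1}{\kappa_0+1},\qquad
\psi(x)=\frac{1-\sqrt{1-x}}{1+\sqrt{1-x}} .
\]
Then $|\mathcal B|\to1$ at the boundary of $\Omega$ and at infinity. In both cases we will prove
\begin{equation}\label{goal}
\psi(\lambda^2)\le|\mathcal B(0)|^2 .
\end{equation}
Since $\psi(\lambda^2)=(\sqrt{\kappa_0}-1)^2/(\sqrt{\kappa_0}+1)^2$, this is the first inequality in \eqref{low}. The second follows because the product in \eqref{low} is at least $1+2\alpha(\delta+1)\sum_l\re(1/z_l)$.

\emph{Step 3: case (a).}
Take $H_i=(m_i+\omega/2)I$ at the two chosen agents and $H_i=m_iI$ elsewhere. For $t,t'$ in the closed unit disc of $\mathbb R^2$, let $\Delta$ add $\frac\omega2R(t)$ and $\frac\omega2R(t')$ to the leading $2\times2$ blocks of the two Hessians, where
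\[
R(t)=\begin{pmatrix}t_1&t_2\\t_2&-t_1\end{pmatrix}.
\]
The eigenvalues of $R(t)$ are $\pm\|t\|$, so $H+\Delta$ is admissible. By \eqref{det}, $Z(s;t,t')=\det(I+G_H(s)\Delta)$ has no zeros on its convex domain. Let $\log Z$ be the continuous logarithm that vanishes for $t=t'=0$. It is analytic in $s$.

We claim that, for fixed $s$ and $t'$, the argument of $Z$ varies by less than $\pi$ on the circle $\|t\|=1$. Only two columns of the determinant depend on $t$, so $Z$ is an affine function of $t$ plus a multiple of $\det R(t)=-\|t\|^2$. On the circle it thus agrees with an affine map $\tilde Z:\mathbb R^2\to\mathbb C$. Its winding number there is zero, because $Z$ does not vanish on the disc.

Suppose $\tilde Z$ had a zero inside the disc. If its linear part is invertible, the winding number would be $\pm1$. Otherwise its zero set would contain a line, which meets the circle. Both are impossible. So $\tilde Z$ maps the disc onto a compact convex set avoiding $0$. That set lies in an open half-plane whose boundary passes through $0$, which proves the claim.

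With $a=(1,0)$, put
\[
\Psi(s)=\log Z(s;a,a)-\log Z(s;-a,a)-\log Z(s;a,-a)+\log Z(s;-a,-a).
\]
The claim gives $|\operatorname{Im}\Psi|<2\pi$, so $|\tanh(\Psi/8)|<1$ on $\Omega$. At a zero $z$ of multiplicity $n$, \eqref{ord} gives $Z(z;t,t')=1$ for all $t,t'$, so the logarithm is the principal one near $z$. A Schur complement and \eqref{ord} give
\[
Z(s;t,t')=Z(s;t,0)\,Z(s;0,t')\,\big(1+O((s-z)^{2n(\delta+1)})\big).
\]
The first two factors cancel in $\Psi$. Hence $\tanh(\Psi/8)/\mathcal B^2$ is analytic on $\Omega$, and its modulus is at most $1$ by the maximum principle.

By \eqref{dc}, $Z(0;t,t')=\det\big(I_2+\frac\lambda2R(t+t')\big)=1-\frac{\lambda^2}4\|t+t'\|^2>0$. So $\Psi(0)=2\log(1-\lambda^2)$ and $|\tanh(\Psi(0)/8)|=\psi(\lambda^2)$. This proves \eqref{goal}.

\emph{Step 4: case (b).}
Take $H_i=m_iI$, so that $G_H=[g_{ij}]\otimes I_q$. Choose $\omega_i\in[0,w_i-m_i]$ with sum $\omega$ over each of the two sets. Partition $Y=[g_{ij}\omega_j]_{i,j\in\mathcal S_1\cup\mathcal S_2}$ into blocks according to the sets. For unit vectors $a_1,a_2\in\mathbb R^q$ with $a_1^\top a_2=c\in[0,1]$, let $\Delta$ add $\omega_ia_ma_m^\top$ to $H_i$ for $i\in\mathcal S_m$. Then \eqref{det} reads
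\[
\det\begin{pmatrix}I+Y_{11}&cY_{12}\\cY_{21}&I+Y_{22}\end{pmatrix}\ne0\quad\text{on }\Omega .
\]
The value $c=0$ shows that the diagonal blocks are invertible. The other values show that
$X=(I+Y_{11})^{-1}Y_{12}(I+Y_{22})^{-1}Y_{21}$ has no eigenvalue in $[1,\infty)$.

The function $\psi$ maps $\mathbb C\setminus[1,\infty)$ into the unit disc. So $\psi(X)=X(I+\sqrt{I-X})^{-2}$ is analytic on $\Omega$, with spectral radius below $1$. By \eqref{ord}, $\psi(X)/\mathcal B^2$ is analytic too. The spectral radius of an analytic matrix function is subharmonic \citep{vesentini1968}, so that of $\psi(X)/\mathcal B^2$ is at most $1$. Finally, \eqref{dc} gives $X(0)\one=\lambda^2\one$, and \eqref{goal} follows.\qed
\end{proof}

Fix the graph and the agents. Let $\alpha^*(\kappa)$ be the infimum, over all $(m_i,w_i)$ with $\sum_iw_i=\kappa\sum_im_i$, of the supremum of the rates that controllers \eqref{gen} have on $\mathcal Q$.

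\begin{corollary}\label{cor}
Let $\mathcal G$ be connected, let $q\ge2$, and let Assumption~\ref{as4} hold. Suppose that the zeros of every agent in $\re s\ge0$ are the same real numbers $z_1,\dots,z_k$, $k\ge1$, and that they are common blocking zeros. Then, for $\kappa>1$,
\[
\min\Big\{\sigma^*,\frac{c_*}{\tau D\sqrt\kappa}\Big\}\le\alpha^*(\kappa)\le\frac1{\tau(D+1)(\sqrt\kappa-1)} .
\]
\end{corollary}
\begin{proof}
The left inequality is Theorem~\ref{th2}. For the right one, choose two agents at distance $D$. Give each of them $w_i-m_i=(\kappa-1)\mu/2$, and let $w_i=m_i$ elsewhere. Then $\kappa_0=\kappa$, and Theorem~\ref{th3}(a) applies.\qed
\end{proof}

\begin{remark}\label{rem4}
If there is a common blocking zero $z$, no single controller \eqref{gen} works for arbitrarily large $w_i$, even when $q=1$. Let $g$ be a diagonal entry of $G_H$. Rank-one perturbations in \eqref{det} would give $1+\omega g(s)\ne0$ for all $\omega>0$ and $\re s>0$. But $g(z)=0$ and $g(0)>0$, so by the open mapping theorem $g$ takes negative real values near $z$.
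\end{remark}

\section{Examples}\label{exa}
\begin{example}
Agents 5 and 6 in Example~1 of \citet{li2021} have
\[
A=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\quad
B=\begin{pmatrix}1&0\\0&1\\2&0\end{pmatrix},\quad
C=\begin{pmatrix}1&-1&2\\1&2&2\end{pmatrix},
\]
and use the state feedback gain $K_\alpha=(CB)^{-1}CA$. The vector $a=(2,0,-1)^\top$ satisfies $Ca=0$ and $(A-BK_\alpha)a=\frac35a$. Adding $a$ to the initial state leaves all outputs unchanged and adds $\ee^{3t/5}a$ to the state. So under that law the state diverges for generic initial conditions. These agents are controllable and observable, and their only zero is $3/5$. Theorem~\ref{th1} applies with $T_i=5/3$ and makes their states converge, for any costs satisfying Assumptions~\ref{as2} and~\ref{as3}.
\end{example}

\begin{example}
Place $N=3n$ agents on a path. Let agent $i$ consist of two copies of a minimal realization of $(z-s)/\varpi_i(s)$, where $z>0$ and $\varpi_i$ is a real polynomial of degree at least $3$ with $\varpi_i(z)\ne0$. Then $C_iB_i=0$, $\tau=1/z$ and $\sigma^*=\infty$. Give all agents the same constants $m_i=m$ and $w_i=\kappa m$, with $\kappa>1$.

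Theorem~\ref{th2} yields the rate $c_*z/((N-1)\sqrt\kappa)$, with a controller that treats the two coordinates separately and identically. Apply Theorem~\ref{th3}(b) to the first and last thirds of the path. No controller of this kind has a rate above
\[
\frac{z}{(n+2)\big(\sqrt{(2\kappa+1)/3}-1\big)} .
\]
So for $\kappa\ge2$ the order $z/(N\sqrt\kappa)$ is sharp in this class, even with identical cost constants.
\end{example}

\section{Results}\label{res}
A locally designed linear controller achieves optimal output consensus, with exponential convergence of all states, for all agents that can be regulated to arbitrary set points. It needs only measured outputs, gradients and relative outputs. For the agents of Corollary~\ref{cor}, the best worst-case rate of linear time-invariant local controllers is of order $1/(\tau D\sqrt\kappa)$ on every connected graph, provided that $\kappa\ge2$ and $\sigma^*$ is not smaller than this rate.

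We have not optimized the constant $c_*$, which is small. The two bounds need not match for scalar outputs, for zeros that block only some directions, or for zeros on or near the imaginary axis. Theorem~\ref{th3} makes no claim about nonlinear or time-varying controllers. Directed graphs and sampled communication are not treated here.

\end{document}
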